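# Breakdown of Affine Invariant U-Statistic Depths with Convex Contours at Multivariate Elliptic Models

Claude

*Autonomous unpublished manuscript*

Oja's depth has convex contours but is not robust, while the simplicial depth is robust but lacks convex contours. Both are affine invariant U-statistics. We show that no other kernel, of any order, combines their virtues. At every elliptic model with a density in dimension at least two, if an affine invariant U-statistic depth has an integrable kernel and convex contours, then its contour of each probability content has functional breakdown point zero. If the kernel itself is convex and the depth is not constant, the deepest point also has functional breakdown point zero. Without affine invariance, the least order at which convex contours can follow elliptic contours of axis ratio up to $\kappa$, with fixed accuracy and under a small fixed contamination, grows like $\log\kappa$.

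*AMS subject classifications.* Primary 62H12; secondary 62F35, 62G35.

*Key words and phrases.* Breakdown point, contour, convexity, data depth, elliptic distributions, Oja median, U-statistic.

## 1. Introduction

A simple way to measure the depth of a point in a multivariate dataset is to score it against every subsample of size $m$ and average the scores. Oja (1983) used the volume of the simplex spanned by the point and the subsample. Liu (1990) used the indicator that the subsample surrounds the point. He and Wang (1997) asked that affine invariant depth contours reproduce the contours of an elliptic model and resist outliers, and their convergence theorem assumes convex depth regions. Their Example 3.2 treats depths based on U-statistics of arbitrary order and observes that a convex kernel gives convex regions. Yet neither of its two instances has all the desired properties. The simplicial depth has nonconvex regions, and the Oja median can be carried away by a vanishing fraction of the data [Niinimaa, Oja and Tableman (1990)].

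It is natural to ask whether a better kernel exists. There seems to be ample room, since the kernel may apply a high breakdown estimator to a large subsample. A convex kernel would be especially valuable, because its median solves a convex program and has a standard asymptotic theory [Bose (1998)].

Zuo and Serfling (2000) studied general bounded and unbounded kernels as depths of Types A and B. As far as we know, however, negative results on convexity or robustness concern particular kernels; see Chen (1995) for the simplicial median and the comparisons in Mosler and Mozharovskyi (2022). The general breakdown bounds of Lopuhaä and Rousseeuw (1991) and Davies and Gather (2005) rest on equivariance alone, and so leave room for positive breakdown. Indeed, the half-space depth is affine invariant, convex and robust [Donoho and Gasko (1992)].

We show that the desired kernel does not exist when $p\ge2$. Subject to integrability, affine invariance and convex regions force every contour to break down at every elliptic model with a density. For convex kernels with nonconstant depth we prove the harder fact that the median breaks down too. Breakdown is understood in the functional sense used by He and Wang (1997).

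As in the general bounds just cited, we contaminate the model with affine images of itself. The additional input is that the depth of a mixture is a polynomial of degree at most $m$ in the mixing weights. Deriving an obstruction from a bound on degree is an idea familiar from the work of Minsky and Papert (1969) on perceptrons.

Section 2 states the conditions and the main results. Section 3 applies them to several classes of kernels and examines their sharpness. The proofs are collected in the Appendix.

## 2. Preliminaries and main results

Throughout, $p\ge2$ and $m\ge1$. A kernel of order $m$ is a real function $h(x;y_1,\dots,y_m)$ of points of $R^p$ that is Borel and symmetric in the $y_i$. Kernels written in asymmetric form are understood to be symmetrized. Let $\rho_n(x)$ be the average of $h(x;\cdot)$ over all $m$-subsets of a sample of size $n$. Small values indicate deep points, so any strictly decreasing function of $\rho_n$ may serve as the depth. The population version is

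$$\rho(x;P)=\int h(x;y_1,\dots,y_m)\,dP(y_1)\cdots dP(y_m). \tag{2.1}$$

The sets $\{x:\rho(x;P)\le c\}$ are the *depth regions* of $P$, and the minimizers of $\rho(\cdot;P)$ are its *deepest points*.

Fix a spherical distribution $F_0$ with a density. Let $\mathcal F$ consist of the laws of $\mu+\Sigma^{1/2}Z$, where $Z\sim F_0$ and $\Sigma$ is positive definite. For such a law $F$, write

$$d_F(x)=|\Sigma^{-1/2}(x-\mu)|,\qquad \kappa(F)=\{\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\}^{1/2}.$$

Thus $\kappa(F)$ is the axis ratio of its elliptic contours. Let $\mathcal P$ be the set of probability measures $P$ such that $P\le F_1+\dots+F_k$ for finitely many $F_i\in\mathcal F$, not necessarily distinct. For $0<\varepsilon<1$, put

$$\mathcal N_\varepsilon(F)=\{(1-\varepsilon)F+\varepsilon G: G\in\mathcal P\}.$$

These neighborhoods increase with $\varepsilon$. Working within $\mathcal P$ weakens our assumptions and strengthens our negative conclusions. We consider the following conditions, where $AP$ is the image of $P$ under $A$.

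(U1) The integral (2.1) converges absolutely for all $x$ and all $P\in\mathcal P$.

(U2) The depth regions of every $P\in\mathcal P$ are convex.

(U3) For every nonsingular affine map $A$ and $P\in\mathcal P$, we have $\rho(x;P)\le\rho(x';P)$ if and only if $\rho(Ax;AP)\le\rho(Ax';AP)$.

For the deepest point, we strengthen (U2) as follows.

(U4) The kernel is a convex function of $x$.

**Remark 1.** Under (U1), the strong law for U-statistics gives $\rho_n(x)\to\rho(x;P)$ almost surely for each $x$. Applying this at three collinear points shows that (U2) follows from condition (D1) of He and Wang (1997), imposed on samples from each $P\in\mathcal P$. Condition (U3) concerns only the ordering of points. It therefore covers kernels, such as Oja's, that change by a power of the determinant.

Under (U2), the region of probability content $\alpha\in(0,1)$ is

$$S_\alpha(P)=\big\{x: P\{y:\rho(y;P)<\rho(x;P)\}\le\alpha\big\}. \tag{2.2}$$

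The sets involved are convex, hence Lebesgue measurable. The set $S_\alpha(P)$ is the depth region at the largest $c$ with $P\{\rho<c\}\le\alpha$. It has probability at least $\alpha$, and it is affine equivariant under (U3).

For $0<r<R$, we say that the depth at $P$ *follows $F$ within* $(r,R)$ if

$$\rho(x;P)<\rho(x';P)\quad\text{whenever } d_F(x)\le r \text{ and } d_F(x')>R. \tag{2.3}$$

This holds as soon as one depth region of $P$ lies between the two ellipsoids.

We need three lemmas. The first records the symmetries of the depth; compare Lemma 1 of He and Wang (1997). The other two are lower bounds on the degree of polynomials.

**Lemma 1.** *Assume* (U1) *and* (U3). *If $A$ is an affine involution and $AP=P\in\mathcal P$, then $\rho(Ax;P)=\rho(x;P)$. If* (U2) *also holds, then $\rho(x;F_0)$ is a nondecreasing function of $|x|$.*

**Lemma 2.** *Let $0<\varepsilon<1$ and $L\ge1$. Let $q_{kl}$, $0\le k,l\le L+1$, be real univariate polynomials of degree at most $m$ such that:*

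(i) *on $[0,\varepsilon]$, $q_{kl}\le q_{k'l'}$ whenever $l<l'$, with strict inequality if $l=0$;*

(ii) *on $[1-\varepsilon,1]$, $q_{kl}\le q_{k'l'}$ whenever $k<k'$.*

*Then $L+1\le\frac12(4/\varepsilon)^m$.*

**Lemma 3.** *Let $f,g_0,\dots,g_m$ be nonzero real polynomials on $R^k$, and let $U_0,\dots,U_m$ be connected open sets. Suppose that on each $U_i$, the polynomial $f$ takes both signs, $fg_i\ge0$, and no $g_l$ with $l\ne i$ takes both signs. Then $f$ has degree at least $m+1$.*

Our first theorem assumes no invariance. Given $F\in\mathcal F$, let $F^\perp$ be its image under a quarter turn about $\mu$ in the plane of a longest and a shortest axis. Put

$$P_t=(1-t)F+tF^\perp,\qquad 0\le t\le1. \tag{2.4}$$

**Theorem 1.** *Assume* (U1), *and suppose that the depth regions of each $P_t$ are convex. Suppose that the depth at $P_t$ follows $F$ within $(r,R)$ for $t\le\varepsilon$, and follows $F^\perp$ within $(r,R)$ for $t\ge1-\varepsilon$. Then*

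$$\kappa(F)\le \frac{2R}{r}\left(\frac4\varepsilon\right)^m. \tag{2.5}$$

An affine invariant depth behaves alike at all axis ratios, which leads to the following.

**Theorem 2.** *Assume* (U1)–(U3). *For every $F\in\mathcal F$ and all $\alpha,\varepsilon\in(0,1)$, the union of the regions $S_\alpha(P)$ over $P\in\mathcal N_\varepsilon(F)$ is unbounded.*

Contours can explode while their center stays fixed, so Theorem 2 does not settle the question for the median. That is done by our main result.

**Theorem 3.** *Assume* (U1), (U3) *and* (U4). *Let $F\in\mathcal F$, and suppose that $\rho(\cdot;F)$ is not constant. For every $\varepsilon\in(0,1)$ and $M<\infty$, some $P\in\mathcal N_\varepsilon(F)$ has no deepest point in $\{x:|x|\le M\}$.*

Thus the median has functional breakdown point zero, however ties among deepest points are resolved.

**Remark 2.** The proof of Theorem 3 runs as follows. A robust equivariant median can be guided along a prescribed segment by sliding a thin copy of the model along it. On the other hand, a suitable contamination makes the criterion split, in the limit, into a function of the first coordinate plus a function of the second. Lemma 3 shows that the minimizer of such a sum cannot be guided along $m+1$ parallel diagonal segments.

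**Remark 3.** The failure is inherited by large samples. For the $P$ of Theorem 3, some point has a value of $\rho$ strictly below the minimum over the ball $\{|x|\le M\}$. The convex functions $\rho_n$ almost surely converge on a countable dense set, hence uniformly on compact sets [Rockafellar (1970), Theorem 10.8]. So, almost surely, samples from $P$ have no deepest point in the ball for all large $n$. We make no claim about the breakdown point at a fixed sample size.

## 3. Applications and examples

We consider three classes of kernels, and then a model outside our assumptions.

**Example 3.1** (Generalized Oja medians). Take $h$ to be the $a$th power, $a\ge1$, of the volume of the simplex with vertices $x,y_1,\dots,y_p$; see Oja (1983) and Dürre and Paindaveine (2022). Several repairs suggest themselves. One may replace the vertices $y_i$ by high breakdown affine equivariant estimates from subsamples. One may discount suspicious subsamples by a nonnegative affine invariant weight. One may also take $h$ to be the Mahalanobis distance of $x$ under a robust affine equivariant location-scatter fit to the subsample.

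All these kernels satisfy (U3) and (U4). By Theorems 2 and 3, whenever they satisfy (U1) and give a nonconstant depth, their contours and medians have breakdown point zero.

**Example 3.2** (Bounded kernels). If $|h|\le1$ and $P\in\mathcal N_\varepsilon(F)$, then

$$\sup_x|\rho(x;P)-\rho(x;F)|\le2m\varepsilon. \tag{3.1}$$

Such a depth is stable under contamination, so it is convexity that must fail.

**Corollary 1.** *Let $h$ be bounded and satisfy* (U3), *and suppose that $\rho(\cdot;F_0)$ is not constant on $R^p\setminus\{0\}$. Then some mixture of two concentric members of $\mathcal F$ has a nonconvex depth region.*

By the strong law, samples from this mixture almost surely have a nonconvex region for all large $n$. The nonconvexity of the simplicial depth therefore cannot be removed by any bounded invariant smoothing of its indicator, or by using convex hulls of more points.

**Example 3.3** (Averages of subsample fits). Theorem 1 says that following all models with axis ratio at most $\kappa$ requires

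$$m\ge\frac{\log\{\kappa r/(2R)\}}{\log(4/\varepsilon)}.$$

This rate is attained by a kernel that is not affine invariant. We fit each subsample by minimum half-space distance, in the manner of Donoho and Liu (1988), while restricting the axis ratio of the fit.

**Theorem 4.** *Given $0<r<R$, there exist $\varepsilon_0>0$ and $C<\infty$, depending only on $F_0$, $r$ and $R$, with the following property. For each $\kappa\ge2$, some kernel of order at most $C\log\kappa$ satisfies* (U1), (U4) *and* (2.3) *for all $F\in\mathcal F$ with $\kappa(F)\le\kappa$ and all $P\in\mathcal N_{\varepsilon_0}(F)$.*

**Example 3.4** (A model without a density). Let $p=2$, and let $F_0$ be uniform on the unit circle. Let $c$ be the center of the ellipse through $y_1,\dots,y_5$ if there is exactly one such ellipse, and their mean otherwise. The kernel

$$h=|\det(x-c,\,y_6-y_7)|-|\det(c,\,y_6-y_7)|$$

satisfies (U1), (U3) and (U4). For $P\in\mathcal N_\varepsilon(F_0)$, the function $\|v\|_P=E|\det(v,Y_6-Y_7)|$ is a norm, and $c=0$ with probability at least $(1-\varepsilon)^5$. Hence

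$$\rho(x;P)=E\{\|x-c\|_P-\|c\|_P\}\ge\{2(1-\varepsilon)^5-1\}\|x\|_P.$$

For small $\varepsilon$, the origin remains the unique deepest point. The density assumption in Theorem 3 thus cannot be omitted.

The other structural assumptions also matter. The half-space median has breakdown point $1/3$ [Donoho and Gasko (1992)], but its depth is not a U-statistic. The spatial median has a convex kernel and breakdown point $1/2$ [Lopuhaä and Rousseeuw (1991)], but violates (U3). The simplicial median has positive breakdown point [Chen (1995)], but violates (U2). For $p=1$, the ordinary median meets every requirement.

One case remains open. A nonconvex kernel may still satisfy (U1)–(U3). Its contours then break down by Theorem 2, but we have not proved that its deepest point must do so.

## APPENDIX

**Proofs.** We write $e_1,e_2$ for the first two coordinate vectors.

**Proof of Lemma 1.** By (U3), the inequalities $\rho(x;P)\le\rho(Ax;P)$ and $\rho(Ax;P)\le\rho(x;P)$ are equivalent. One of them holds, so both do.

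Any two points of equal norm are exchanged by a reflection preserving $F_0$, so $\rho(\cdot;F_0)$ is radial. If the regions of $F_0$ are convex, each region containing a sphere contains the ball inside it. This gives monotonicity. □

**Proof of Lemma 2.** Define

$$X=\sum_{l=1}^L(q_{L+1,l}-q_{0l}),\qquad Y=\sum_{k=1}^L(q_{k,L+1}-q_{k0}).$$

At any $t\in[0,\varepsilon]$, consider the $L$ intervals with endpoints $q_{0l}$ and $q_{L+1,l}$, $1\le l\le L$. By (i), they have disjoint interiors and lie in $[q_{k0},q_{k,L+1}]$ for every $k$. Hence $L|X|\le Y$ on $[0,\varepsilon]$, and also $Y>0$ there. In the same way, (ii) gives $L|Y|\le X$ on $[1-\varepsilon,1]$.

Let $\|\cdot\|_0$ and $\|\cdot\|_1$ be the supremum norms on these two intervals. A polynomial of degree at most $m$ that is bounded by one on $[-1,1]$ is bounded by $|T_m|$ outside that interval, where $T_m$ is the Chebyshev polynomial [Rivlin (1990)]. On such polynomials, therefore, each of our two norms is at most $T=T_m(2/\varepsilon-1)$ times the other. It follows that

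$$L^2\|Y\|_1\le L\|X\|_1\le LT\|X\|_0\le T\|Y\|_0\le T^2\|Y\|_1.$$

Since $Y$ is not the zero polynomial, $L\le T$. Finally, $T_m(u)\le2^{m-1}u^m$ for $u\ge1$, so

$$T+1\le\tfrac12\{(4/\varepsilon-2)^m+2\}\le\tfrac12(4/\varepsilon)^m. \qquad\square$$

**Proof of Lemma 3.** We first prove a standard fact; compare Bochnak, Coste and Roy (1998), Section 4.5. Suppose that an irreducible polynomial $q$ takes both signs on a connected open set $U$, and that a nonzero polynomial $g$ does not. We claim that the multiplicity of $q$ in $g$ is even.

Write $g=q^d\tilde g$, where $q$ does not divide $\tilde g$. The relative closures of $\{q>0\}$ and $\{q<0\}$ cover $U$, so they meet. Thus $q$ takes both signs on a ball in $U$. After a rotation, $q$ has opposite signs at the ends of a segment in this ball parallel to the last axis. The same is true of all nearby parallel segments.

By Gauss's lemma, $q$ and $\tilde g$ are coprime as polynomials in the last variable over the field of rational functions in the others. Hence $aq+b\tilde g=c$ for some polynomials $a,b$ and a nonzero polynomial $c$ that does not involve the last variable. Choose one of the segments on which $c\ne0$. On it, $q$ has an interior root of odd order, and $\tilde g$ does not vanish at that root. If $d$ were odd, $g$ would change sign there. This proves the claim.

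Since $f$ takes both signs on $U_i$, so does some irreducible factor $q_i$ of odd multiplicity in $f$. The claim, applied to $fg_i$, shows that $q_i$ has odd multiplicity in $g_i$. Applied to $g_l$ with $l\ne i$, it shows that $q_i$ has even multiplicity in $g_l$. So no two of $q_0,\dots,q_m$ are proportional, and their product divides $f$. □

**Proof of Theorem 1.** Put the origin at $\mu$, with $e_1$ along the longest axis and $e_2$ along the shortest. Choose the unit of length so that $d_F(e_1)=r$, and set $\delta=R/\{r\kappa(F)\}$. Then $d_F\le r$ on $[-e_1,e_1]$, and $d_F(x)>R$ whenever $x_2>\delta$.

If $\delta\ge1/4$, then (2.5) is immediate. Otherwise, take the integer $L\ge1$ with $L<1/(4\delta)\le L+1$, and put

$$\theta=\frac1{2L},\qquad s_0=0,\qquad s_k=\frac{L+k-1}{4L^2}\quad(1\le k\le L+1).$$

Then $\delta<s_1<\dots<s_{L+1}=\theta$, and $s_l/s_{l'}\le1-\theta$ for $l<l'$. The functions

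$$q_{kl}(t)=\rho(s_ke_1+s_le_2;P_t)$$

are polynomials of degree at most $m$.

Let $t\le\varepsilon$ and $l<l'$. With $\lambda=s_l/s_{l'}$, we have

$$s_ke_1+s_le_2=\lambda(s_{k'}e_1+s_{l'}e_2)+(1-\lambda)ce_1,\qquad c=\frac{s_k-\lambda s_{k'}}{1-\lambda}.$$

Here $|c|\le\theta/\theta=1$, so (2.3) gives $\rho(ce_1;P_t)<q_{k'l'}(t)$. Convexity of the regions yields $q_{kl}(t)\le q_{k'l'}(t)$. If $l=0$, then $\lambda=0$ and the inequality is strict.

This is condition (i) of Lemma 2. Condition (ii) follows by using $F^\perp$ and exchanging the axes. Therefore

$$\kappa(F)=\frac R{r\delta}\le\frac{4R}r(L+1)\le\frac{2R}r\left(\frac4\varepsilon\right)^m. \qquad\square$$

**Proof of Theorem 2.** Suppose that $S_\alpha(P)\subset\{d_F\le R\}$ for all $P\in\mathcal N_\varepsilon(F)$. We may assume $\varepsilon<\alpha$. By (U3), the same inclusion holds with the same $R$ for every $F\in\mathcal F$. Choose $r\in(0,R)$ so that $F_0\{y:|y_1|\le r\}<\alpha-\varepsilon$.

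Take any $F\in\mathcal F$ and $t\le\varepsilon$, and let $S=S_\alpha(P_t)$. This set is convex, is symmetric about $\mu$ by Lemma 1, and satisfies $F(S)\ge\alpha-\varepsilon$. Use coordinates in which $F=F_0$. If $S$ missed a point of norm at most $r$, separation and symmetry would place it in a slab $\{y:|u\cdot y|\le r\}$ with $|u|=1$. This contradicts the choice of $r$. Hence

$$\{d_F\le r\}\subset S\subset\{d_F\le R\},$$

and (2.3) holds at $P_t$. The same argument applies to $F^\perp$ when $t\ge1-\varepsilon$. Since $\kappa(F)$ is arbitrary, this contradicts Theorem 1. □

**Proof of Theorem 3.** Suppose that the conclusion fails for some $\varepsilon$ and $M$. By (U3), after rescaling $F_0$, we may assume that every $P\in\mathcal N_\varepsilon(F_0)$ has a deepest point in the closed unit ball.

*Step 1. Reduction to the plane.* Extend (2.1) to positive multiples $\nu$ of members of $\mathcal P$, and write $|\nu|$ for the total mass. Multiplying a measure by a positive constant does not change the ordering of points. If $\nu\ge AF_0$ and $|\nu|\le1+\varepsilon$, then $\nu/|\nu|\ge(1-\varepsilon)AF_0$, so $\nu/|\nu|\in\mathcal N_\varepsilon(AF_0)$.

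All maps below act on the first two coordinates and fix the rest. All measures below are invariant under a simultaneous sign change of the remaining coordinates. By Lemma 1 and convexity, setting those coordinates to zero takes a deepest point to a deepest point. We may thus restrict $x$ to $R^2$. With $B$ the closed unit disk, (U3) gives

$$\nu\ge AF_0,\quad |\nu|\le1+\varepsilon\quad\Longrightarrow\quad\rho(\cdot;\nu)\text{ has a minimizer in }A(B). \tag{A.1}$$

*Step 2. A finite family of measures.* Let $F^s$ be the translate of $F_0$ by $se_1$. Let $F^s\vee F^{s'}$ be the measure whose density is the maximum of the two densities. Translation is continuous in $L^1$. We can therefore choose $-2=s_0<\dots<s_n=2$ so that every measure in the chain

$$F^{s_0},\quad F^{s_0}\vee F^{s_1},\quad F^{s_1},\quad F^{s_1}\vee F^{s_2},\quad\dots,\quad F^{s_n} \tag{A.2}$$

has mass at most $1+\varepsilon/2$. Any convex combination of two consecutive members dominates some $F^{s_l}$.

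Let $N\ge2$ be an integer, which will tend to infinity, and let $J=(m+1)(m+2)+1$. Let $\Omega=(-m-1,m+1)^2$. Let $V$ consist of the origin, the two points $\pm(1,1)$ and the four corners of $\Omega$. Define

$$\begin{aligned}
H_j(x)&=(N^jx_1,\ N^{-j}x_2), &&1\le j\le J,\\
K_v(x)&=v+x/N, &&v\in V,\\
L_i(x)&=(x_1/4,\ i+x_1/4+x_2/N), &&0\le i\le m.
\end{aligned}$$

List as $\lambda_1,\dots,\lambda_k$ all the measures $H_jK_vF_0$ and all images of members of (A.2) under the maps $H_jL_i$. Use the same indexing for every $N$, and put $\Lambda=\lambda_1+\dots+\lambda_k$. The numbers $k$, $|\Lambda|$ and $\eta=\varepsilon/(4|\Lambda|)<1$ do not depend on $N$.

Let $\sigma_j$ be the linear involution exchanging $N^je_1$ and $N^{-j}e_2$. For $w\in(0,\infty)^k$ and $0\le t\le1$, set

$$\nu(w,t)=\sum_{l=1}^k w_l\lambda_l+\eta(1-t)\,\sigma_1\Lambda+\eta t\,\sigma_J\Lambda.$$

Write $w^*=(\eta,\dots,\eta)$. Then $\nu(w^*,0)$ is invariant under $\sigma_1$, and $\nu(w^*,1)$ is invariant under $\sigma_J$.

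*Step 3. Choice of $j$ and $t$.* For a convex function $\varphi$ on $R^2$ and $u>0$, put

$$\Delta_i(\varphi,u)=\varphi(ue_i)+\varphi(-ue_i)-2\varphi(0),\qquad i=1,2.$$

This quantity is nonnegative and additive in $\varphi$, and $\Delta_i(\varphi,u)/u$ is nondecreasing in $u$. Consequently,

$$\delta_j(\varphi)=\Delta_1(\varphi,N^j)-\Delta_2(\varphi,N^{-j})$$

is nondecreasing in the integer $j$. The relation $\delta_{j-1}(\varphi)<0<\delta_{j+1}(\varphi)$ therefore holds for at most two values of $j$. For every other $j$, either $\delta_{j-1}(\varphi)\ge0$ or $\delta_{j+1}(\varphi)\le0$. These alternatives give, respectively,

$$\Delta_2(\varphi\circ H_j,N)\le\frac{\Delta_1(\varphi\circ H_j,1)}N
\quad\text{or}\quad
\Delta_1(\varphi\circ H_j,N)\le\frac{\Delta_2(\varphi\circ H_j,1)}N. \tag{A.3}$$

For integers $a,b\ge0$ with $a+b\le m$, let $\varphi_{ab}(x)$ be the integral of $h(x;\cdot)$ against the product measure

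$$\Lambda^{m-a-b}\times(\sigma_1\Lambda)^a\times(\sigma_J\Lambda)^b.$$

These functions are finite by (U1) and convex by (U4). There are $(J-1)/2$ of them. So some $j\in\{1,\dots,J\}$ satisfies (A.3) for every $\varphi_{ab}$. Passing to a subsequence of $N$, we fix this $j$.

By Lemma 1, the function $\rho(\cdot;\nu(w^*,t))$ has $\delta_1=0$ at $t=0$ and $\delta_J=0$ at $t=1$. Its $\delta_j$ is thus nonnegative at $t=0$ and nonpositive at $t=1$. By continuity, $\delta_j$ vanishes at some $t_N\in[0,1]$.

Put $\omega_N=\Delta_1(\rho(\cdot;\nu(w^*,t_N)),N^j)$. Second differences of the kernel are nonnegative, and $\nu(w^*,t_N)\ge\eta H_jK_0F_0$. Hence, for large $N$,

$$\omega_N\ge\eta^m\Delta_1\big(\rho(\cdot;H_jK_0F_0),N^j\big)>0.$$

For the last inequality, nonconstancy and Lemma 1 give $\rho(\pm Ne_1;F_0)>\rho(0;F_0)$ for large $N$, and we apply (U3) to $H_jK_0$. Now define

$$\phi_N(y;w)=\frac{\rho(H_jy;\nu(w,t_N))-\rho(0;\nu(w,t_N))}{\omega_N}.$$

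By construction,

$$\Delta_1(\phi_N(\cdot;w^*),1)=\Delta_2(\phi_N(\cdot;w^*),1)=1. \tag{A.4}$$

Let $Q=(0,\eta)^k$. For $v\in V$, let $W_v$ be the translate of $Q$ by the unit vector of $R^k$ that indexes $H_jK_vF_0$. For $0\le i\le m$, let $\Gamma_i$ be the polygonal path through the unit vectors that index, in order, the images of (A.2) under $H_jL_i$. Put $U_i=\Gamma_i+Q$.

The sets $W_v$ and $U_i$ are bounded, open, connected and independent of $N$. For $w$ in any of them,

$$|\nu(w,t_N)|\le1+\varepsilon/2+2\eta|\Lambda|=1+\varepsilon.$$

Thus (A.1) gives the following.

(a) If $w\in W_v$, then $\phi_N(\cdot;w)$ has a minimizer within $1/N$ of $v$.

(b) If $w\in U_i$, then $\phi_N(\cdot;w)$ has a minimizer within $1/N$ of a point $(s,i+s)$ with $|s|\le3/4$. We can take $s\le-1/4$ on the translate of $Q$ by the first vertex of $\Gamma_i$, and $s\ge1/4$ on its translate by the last vertex.

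*Step 4. The limit separates.* The multinomial expansion of $\nu(w,t_N)^m$ gives

$$\phi_N(y;w)=\sum_{\tau}w^\gamma\phi_{N\tau}(y).$$

Here $\tau=(\gamma,a,b)$, where $\gamma$ is a multi-index, $a$ and $b$ count the factors $\sigma_1\Lambda$ and $\sigma_J\Lambda$, and $|\gamma|+a+b=m$. Each $\phi_{N\tau}$ is convex and vanishes at the origin.

For fixed $(a,b)$, the sum $\sum_\gamma\eta^{|\gamma|}\phi_{N\tau}$ is a nonnegative multiple of $\varphi_{ab}\circ H_j-\varphi_{ab}(0)$. By (A.4), both of its second differences at $u=1$ are at most one. By (A.3), one of its second differences at $u=N$ is at most $1/N$. The same bounds, multiplied by $\eta^{-m}$, hold for each $\phi_{N\tau}$.

Subtract from $\phi_{N\tau}$ a supporting linear function at the origin, and call the result $\psi_{N\tau}$. Then $\psi_{N\tau}\ge0$, $\psi_{N\tau}(0)=0$ and

$$\phi_N(y;w)=\ell_N(w)\cdot y+\sum_\tau w^\gamma\psi_{N\tau}(y), \tag{A.5}$$

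where $\ell_N$ is a vector of polynomials of degree at most $m$. Moreover,

$$\psi_{N\tau}(\pm e_i)\le\eta^{-m}\quad(i=1,2),\qquad\psi_{N\tau}(\pm Ne_{i(\tau)})\le\eta^{-m}/N \tag{A.6}$$

for some $i(\tau)\in\{1,2\}$. Along a subsequence, $i(\tau)$ does not depend on $N$.

We next bound the terms of (A.5). For $w\in W_0$, compare the minimizer in (a) with the points $\pm e_i$. By (A.5) and (A.6),

$$-|\ell_N(w)|/N\le\phi_N(\pm e_i;w)\le\pm\ell_N(w)\cdot e_i+C_0,$$

where $C_0$ is independent of $N$ and of $w\in W_0$. So $\ell_N$ is uniformly bounded on the open set $W_0$, and its coefficients are bounded.

For each corner $v$ of $\Omega$, fix $w\in W_v$ and let $y_{Nv}\to v$ be the minimizers in (a). We have $\phi_N(y_{Nv};w)\le0$ and $w^\gamma>0$. Thus (A.5) shows that every sequence $\psi_{N\tau}(y_{Nv})$ is bounded. The convex hull of the four points $y_{Nv}$ eventually contains any given compact subset of $\Omega$. By convexity, the $\psi_{N\tau}$ are uniformly bounded on such subsets.

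A pointwise bounded sequence of convex functions on an open convex set has a subsequence converging uniformly on compact subsets [Rockafellar (1970), Theorem 10.9]. We may therefore assume that $\ell_N\to\ell$ and that $\psi_{N\tau}\to\psi_\tau$ locally uniformly on $\Omega$.

Let $e=e_{i(\tau)}$, and suppose that $y$ and $y+ce$ lie in $\Omega$. With $\theta=|c|/N$, convexity and (A.6) give, for large $N$,

$$\psi_{N\tau}((1-\theta)y+ce)\le(1-\theta)\psi_{N\tau}(y)+\theta\eta^{-m}/N.$$

In the limit, $\psi_\tau(y+ce)\le\psi_\tau(y)$. Exchanging the two points gives equality. Each $\psi_\tau$ thus depends on one coordinate only, and

$$\phi_N(y;w)\longrightarrow\Phi_1(y_1;w)+\Phi_2(y_2;w)$$

locally uniformly in $y\in\Omega$. The functions $\Phi_1,\Phi_2$ are convex in their first argument when $w\in(0,\infty)^k$. At any fixed first argument, their values and right derivatives are polynomials in $w$ of degree at most $m$.

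A limit in $\Omega$ of minimizers of $\phi_N(\cdot;w)$ minimizes the limiting function. Its two coordinates then minimize $\Phi_1$ and $\Phi_2$ separately. Hence (a) and (b) hold for the limit, with $1/N$ replaced by zero.

*Step 5. The contradiction.* Write $\Phi_i'$ for the right derivative in the first argument. We claim that $\Phi_i'(c;\cdot)$ is a nonzero polynomial for $i=1,2$ and every $|c|<m+1$.

Otherwise, $c$ minimizes $\Phi_i(\cdot;w)$ for all positive $w$. By (a), $1$ is also a minimizer for $w\in W_{(1,1)}$, and $-1$ is a minimizer for $w\in W_{-(1,1)}$. Each of the two polynomial identities $\Phi_i(\pm1;w)=\Phi_i(c;w)$ then holds on an open set, and hence everywhere. So both $1$ and $-1$ minimize $\Phi_i(\cdot;w^*)$. This contradicts the limit of (A.4), and proves the claim.

Now put

$$f(w)=\Phi_1'(0;w),\qquad g_i(w)=\Phi_2'(i;w),\qquad0\le i\le m.$$

The right derivative of a convex function is nonpositive to the left of a minimizer, and nonnegative at and to the right of it. Let $w\in U_i$, with minimizer $(s,i+s)$ as in (b).

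If $s\le0$, then $f(w)$ and $g_i(w)$ are both nonnegative. If $s>0$, both are nonpositive. Thus $fg_i\ge0$ on $U_i$. Since $|s|<1$, we also have $g_l\ge0$ on $U_i$ for $l>i$, and $g_l\le0$ on $U_i$ for $l<i$.

Finally, the last part of (b) shows that $f\ge0$ on one nonempty open subset of $U_i$ and $f\le0$ on another. Being a nonzero polynomial, $f$ takes both signs on $U_i$. By Lemma 3, $f$ has degree at least $m+1$, whereas its degree is at most $m$. □

**Proof of Corollary 1.** Suppose that all such mixtures, including $F_0$ itself, have convex regions. By the proof of Lemma 1, $\rho(x;F_0)$ is a nondecreasing function of $|x|$. By assumption, it takes different values at some radii $0<r<R$.

For small $\varepsilon$, (3.1) then gives (2.3) with $F=F_0$ throughout $\mathcal N_\varepsilon(F_0)$. By (U3), the same holds at every $F\in\mathcal F$, with the same $r$, $R$ and $\varepsilon$. This contradicts Theorem 1. □

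**Proof of Theorem 4.** Choose $\zeta>0$ so that

$$r+2\zeta(1+r)<R-2\zeta(1+R). \tag{A.7}$$

Write $\|v\|_\Sigma=(\det\Sigma)^{1/(2p)}|\Sigma^{-1/2}v|$. Let $d(P,P')$ be the supremum of $|P(H)-P'(H)|$ over closed half-spaces $H$. This distance is affine invariant.

If members of $\mathcal F$ converge to $F_0$ in $d$, their parameters converge to $(0,I)$. This follows from the convergence of types theorem, applied to projections on an arbitrary sequence of unit vectors. We can therefore choose $\varepsilon_0\in(0,1)$ such that any $F_*\in\mathcal F$ with parameters $(\mu_*,\Sigma_*)$ and $d(F_*,F_0)\le5\varepsilon_0$ satisfies

$$\big|\,\|u-\mu_*\|_{\Sigma_*}-\|\mu_*\|_{\Sigma_*}-|u|\,\big|\le\zeta(1+|u|)\quad\text{for all }u. \tag{A.8}$$

Take a sequence that is dense, in total variation, among members of $\mathcal F$ with axis ratio at most $\kappa$. Let $\hat P$ be the empirical measure of $y_1,\dots,y_m$. Let $\hat F$, with parameters $(\hat\mu,\hat\Sigma)$, be the first term of the sequence with $d(\hat F,\hat P)\le3\varepsilon_0$. If there is none, use the first term. This rule is measurable, since these distances can be computed over rational half-spaces. Define

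$$h(x;y_1,\dots,y_m)=\|x-\hat\mu\|_{\hat\Sigma}-\|\hat\mu\|_{\hat\Sigma}.$$

When the axis ratio is at most $\kappa$, we have $\kappa^{-1}|v|\le\|v\|_\Sigma\le\kappa|v|$. So $|h|\le\kappa|x|$, and (U1) and (U4) hold.

Let $\kappa(F)\le\kappa$, and draw the $y_i$ from $P\in\mathcal N_{\varepsilon_0}(F)$. The Vapnik–Červonenkis inequality [Devroye, Györfi and Lugosi (1996), Theorem 12.5] gives

$$\Pr\{d(\hat P,P)>\varepsilon_0\}\le\pi_m=8(m+1)^{p+1}e^{-m\varepsilon_0^2/32}.$$

Outside this event, $d(\hat P,F)\le2\varepsilon_0$. A suitable term of the sequence then exists, and $d(\hat F,F)\le5\varepsilon_0$.

Put $u=\Sigma^{-1/2}(x-\mu)$ and $c=(\det\Sigma)^{1/(2p)}$, where $(\mu,\Sigma)$ are the parameters of $F$. Apply (A.8) to the image of $\hat F$ under this standardization. Outside the exceptional event, $\{h(x;\cdot)-h(\mu;\cdot)\}/c$ differs from $|u|$ by at most $\zeta(1+|u|)$. On that event, it differs from $|u|$ by at most $(\kappa^2+1)|u|$.

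Some $m\le C\log\kappa$ satisfies $\pi_m(\kappa^2+1)\le\zeta$, with $C$ depending only on $F_0$, $r$ and $R$. Taking expectations, we obtain

$$\left|\frac{\rho(x;P)-\rho(\mu;P)}c-d_F(x)\right|\le2\zeta\{1+d_F(x)\}.$$

Together with (A.7), this proves (2.3). □

## REFERENCES

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer, Berlin.

Bose, A. (1998). Bahadur representation of $M_m$ estimates. *Ann. Statist.* **26** 771–777.

Chen, Z. (1995). Bounds for the breakdown point of the simplicial median. *J. Multivariate Anal.* **55** 1–13.

Davies, P. L. and Gather, U. (2005). Breakdown and groups (with discussion). *Ann. Statist.* **33** 977–1035.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer, New York.

Donoho, D. L. and Gasko, M. (1992). Breakdown properties of location estimates based on halfspace depth and projected outlyingness. *Ann. Statist.* **20** 1803–1827.

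Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* **16** 552–586.

Dürre, A. and Paindaveine, D. (2022). Affine-equivariant inference for multivariate location under $L_p$ loss functions. *Ann. Statist.* **50** 2616–2640.

He, X. and Wang, G. (1997). Convergence of depth contours for multivariate datasets. *Ann. Statist.* **25** 495–504.

Liu, R. Y. (1990). On a notion of data depth based on random simplices. *Ann. Statist.* **18** 405–414.

Lopuhaä, H. P. and Rousseeuw, P. J. (1991). Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Ann. Statist.* **19** 229–248.

Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press, Cambridge, MA.

Mosler, K. and Mozharovskyi, P. (2022). Choosing among notions of multivariate depth statistics. *Statist. Sci.* **37** 348–368.

Niinimaa, A., Oja, H. and Tableman, M. (1990). The finite-sample breakdown point of the Oja bivariate median and of the corresponding half-samples version. *Statist. Probab. Lett.* **10** 325–328.

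Oja, H. (1983). Descriptive statistics for multivariate distributions. *Statist. Probab. Lett.* **1** 327–332.

Rivlin, T. J. (1990). *Chebyshev Polynomials*, 2nd ed. Wiley, New York.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton Univ. Press.

Zuo, Y. and Serfling, R. (2000). General notions of statistical depth function. *Ann. Statist.* **28** 461–482.
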